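# Online Exp-Concave Optimization with $\widetilde O(d)$ Generalized Projections in Total

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Newton Step (ONS) has $O(d\ln T)$ regret on exp-concave losses in dimension $d$, but it may need a generalized (Mahalanobis) projection in each of its $T$ rounds. Its faster successors use cheaper oracles, yet they still consult the feasible set in every round. We show that the number of generalized projections needed over the entire game is $\widetilde\Theta(d)$. Our algorithm is randomized and works on any convex body against an adaptive adversary. With high probability, all its plays are feasible and its regret is logarithmic for exp-concave losses and $O(\sqrt T)$ for convex losses. It makes $\widetilde O(d)$ projections in total and performs $O(d^2T)+\widetilde O(d^3)$ other operations. We prove that every algorithm needs $\Omega(d/\ln d)$ projections, and that deterministic algorithms need $\Omega(d^2)$. The algorithm tracks the mean of a projected Gaussian, around which a whole ellipsoid is feasible. It converts movement of this distribution into negative regret, which pays for the samples needed to follow it.

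## 1 Introduction

In online convex optimization, a learner chooses a point $w_t$ of a convex set $\mathcal C\subset\mathbb R^d$ in each round $t=1,\dots,T$. An adversary, who sees $w_t$ and everything before it, picks a convex loss $\ell_t$ and reveals a subgradient $g_t\in\partial\ell_t(w_t)$. The learner wants to keep its regret small:
$$\mathrm{Reg}_T:=\sum_{t=1}^T\ell_t(w_t)-\min_{u\in\mathcal C}\sum_{t=1}^T\ell_t(u).$$
The losses of least squares, logistic regression and portfolio selection are exp-concave. For Lipschitz exp-concave losses, ONS [HAK07] attains the optimal regret $O(d\ln T)$.

The expensive part of ONS is staying feasible, which can require minimizing a quadratic over $\mathcal C$ in every round. Mhammedi and Gatmiry [MG23] showed that on a Euclidean ball the expensive computations can be confined to $\widetilde O(\sqrt T)$ landmark rounds. On a general set, their method still calls an oracle for $\mathcal C$ every round. We ask how often a learner has to consult a general feasible set at all.

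**Contributions.** We show that $\widetilde O(d)$ generalized projections suffice for the whole game (Theorem 6), with no other access to $\mathcal C$. The regret is $O(d\ln(dT))$ for exp-concave losses when the inradius and failure probability are inverse-polynomial, and $O(\sqrt T)$ for convex losses. The set need not be symmetric. The number of projections is optimal up to logarithmic factors (Theorem 7(a)).

Randomization is essential, even though the adversary may see all past coins. A deterministic learner can play only in the convex hull of points it knows to be feasible, and this forces $\Omega(d^2)$ projections (Theorem 7(b)). Our learner may leave that hull. The *expected* projection of a Gaussian belongs to $\mathcal C$, and under a checkable spectral condition so does an ellipsoid around it. Estimating this mean from scratch takes about $d$ samples. We maintain both the mean and the condition with polylogarithmically many samples per landmark, and we need only $\widetilde O(d)$ landmarks.

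**Related Works.** The algorithms of [MG23, Mha25, WZZ26, BZZ26] replace generalized projections onto $\mathcal C$ by one or more Euclidean projections or separation calls per round. The method of [GM23] rarely inverts a Hessian, but evaluates the gradient of a barrier for $\mathcal C$ every round. Lazy algorithms such as that of [KV05] make about $\sqrt T$ oracle calls against oblivious adversaries. Against an adaptive adversary, changing one's play only $k$ times costs regret $\Omega(T/\sqrt k)$ [CYLK20]. Lower bounds for linear optimization oracles, in dimensions growing with $T$, appear in [WGKT26, Sin26]. All published algorithms known to us with optimal regret on general sets make a number of calls polynomial in $T$.

We use several existing ideas. Landmarks come from [MG23], Gaussian smoothing of potentials from [KV05, ALST14], and counting changes of metric by a log-determinant from [Vai96]. That a trader can profit from a path smoother than Brownian motion is a theme of [Vov08]. Our mean estimator combines coupled differences [Gil08, NLST17] with a dyadic tree [DNPR10]. Our eigenvector search is analyzed with the coupling of [JGN+17].

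**Outline.** Section 2 fixes notation. Section 3 gives an algorithm for a fixed learning rate. Section 4 derives the main theorem and proves the lower bounds, and Section 5 discusses what remains open. Deferred proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal B(r)$ for the centered ball of radius $r$. Throughout, $\xi\sim N(0,I_d)$, and $\|h\|_2:=(\mathbb E\|h(\xi)\|^2)^{1/2}$ for a function $h$.

**Assumption 1.** The set $\mathcal C$ is closed and convex, with $\mathcal B(r)\subseteq\mathcal C\subseteq\mathcal B(1)$ for a known $r>0$. The losses are convex and $\|g_t\|\le1$.

**Definition 1 (Generalized Projection Oracle).** Given $M\succ0$ and $b\in\mathbb R^d$, the oracle returns $\operatorname{argmin}_{x\in\mathcal C}\{\frac12x^\top Mx-\langle b,x\rangle\}$. This is the projection of $M^{-1}b$ in the norm induced by $M$.

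We assume an exact oracle, real arithmetic and access to Gaussian samples. A loss $\ell$ is $\alpha$-exp-concave if $e^{-\alpha\ell}$ is concave. In that case, with $\beta:=\min\{1/16,\alpha/2\}$, [HAK07, Lemma 3] gives
$$\ell_t(w_t)-\ell_t(u)\le\langle g_t,w_t-u\rangle-\tfrac\beta2\langle g_t,w_t-u\rangle^2\qquad(u\in\mathcal C).\tag{1}$$

Fix a failure probability $\rho\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$\Lambda:=C_0\ln\frac{2dT}{r\rho},\qquad H:=\lceil4\log_2(d\Lambda)\rceil,$$
$$\theta:=H^{-2},\quad\delta:=\theta^2,\quad\varepsilon:=\delta^2,\quad\mu:=\frac{\theta}{10H},\quad\lambda:=\theta d\Lambda+\delta^{-2}.$$
In the proofs, constants in $O(\cdot)$ do not depend on $C_0$. Inequalities such as $O(H\delta)\le\theta/2$ therefore hold, and we use them freely. Note that $\lambda/\theta=d\Lambda+H^{10}=O(d\Lambda)$. The notation $\widetilde O$ hides a fixed power of $\Lambda$.

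## 3 Online Learning with Few Projections at a Fixed Rate

An *objective* is a function $f$ that is a strongly convex quadratic on $\mathcal C$ and $+\infty$ elsewhere. A *frame* is an invertible matrix $L$. For a random point $X=X(\xi)\in\mathcal C$, let
$$\mathcal J_{f,L}(X):=\mathbb Ef(X)+\tfrac12\mathbb E\|L(X-\mathbb EX)-\xi\|^2-\tfrac d2,\qquad V(f,L):=\min_X\mathcal J_{f,L}(X).\tag{2}$$
Thus $V$ seeks a distribution on $\mathcal C$ that has small loss and resembles a standard Gaussian in the frame $L$. For a center $c\in\mathbb R^d$, let
$$X_c(\xi):=\operatorname{argmin}_x\big\{f(x)+\tfrac12\|L(x-c)-\xi\|^2\big\},\qquad p_c:=L(X_c-c).\tag{3}$$
The map $p_c$ is the proximal map of $u\mapsto f(c+L^{-1}u)$. Evaluating it takes one generalized projection.

Replacing $\mathbb EX$ by $c$ in (2) adds $\frac12\|L(\mathbb EX-c)\|^2$. So $V+d/2$ is the minimum over $c$ of the expected optimal value in (3), a convex coercive function with gradient $-L^\top\mathbb Ep_c$. It follows that the unique minimizer of (2) is $X_m$, where $m$ is the unique center with $\mathbb Ep_m=0$. We call $m=\mathbb EX_m$ the *mean* of $(f,L)$ and write $p_{f,L}:=p_m$. By taking $X$ constant, and by strong convexity,
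$$V(f,L)\le\min f,\qquad\mathcal J_{f,L}(X)\ge V(f,L)+\tfrac12\|L(X-\mathbb EX)-p_{f,L}\|_2^2.\tag{4}$$

To a proximal map $p$ we associate the symmetric matrices
$$J:=\mathbb E\nabla p(\xi),\qquad\Sigma:=\operatorname{Cov}(p(\xi)),\qquad G:=J-\Sigma.$$
The matrices of a pair $(f,L)$ are those of $p_{f,L}$. The pair is *regular* if $J\preceq12\theta I$. It is *balanced* if, in addition, $G\succeq\frac\theta4I$.

**Lemma 2.** Let the quadratic part of $f$ have Hessian $A$, and gradient of norm at most $\Gamma$ on $\mathcal C$. If $(f,L)$ is regular, then $\|L\|\le4(d+2\Gamma)/r$. If it is balanced, then
$$m+L^{-1}\mathcal B(\theta^2/64)\subseteq\mathcal C\qquad\text{and}\qquad A\preceq\tfrac4\theta L^\top L.$$

Algorithm 1 plays inside this ellipsoid. Its objective is $f=R+a$, where $R$ collects quadratic terms and $a$ is affine. It also saves $H$ earlier values of $a$. Its parameters must satisfy one of the two conditions
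$$\gamma=1/\theta,\ \ \eta\le\theta;\qquad\text{or}\qquad\gamma=0,\ \ \eta\le\lambda/\sqrt T,\ \ T\ge2\lambda/(\theta\delta^2).\tag{5}$$
Its stopping rule uses the following function on $\mathcal C$, with sums over the rounds it has played:
$$F(x):=(1+\mu H)\Big(\lambda\|x\|^2+\gamma\eta^2\sum_t\langle g_t,x-w_t\rangle^2\Big)+\eta\sum_t\langle g_t,x-w_t\rangle.\tag{6}$$

> **Algorithm 1** (parameters $\eta,\gamma$, and an absolute constant $C_*$ fixed in Section 4)
>
> 1. Let $R(x)=\lambda\|x\|^2$ on $\mathcal C$ and $+\infty$ elsewhere. Set $a=a_0=\dots=a_{H-1}=0$, $L=\frac{\varepsilon}{8H}I$ and $c=0$. Call Balance. Then repeat Lines 2–6 for epochs $i=1,2,\dots$
> 2. Set $S=0$ and $Y=0$. While $\|S\|^2+Y\le\delta^2$: play $w_t=c-18\theta L^{-1}S$, observe $g_t$, let $h_t=\eta L^{-\top}g_t$, and add $h_t$ to $S$ and $\|h_t\|^2$ to $Y$.
> 3. *Epoch move.* With sums over this epoch, add $\eta\sum\langle g_t,\cdot-w_t\rangle$ to $a$ and $\gamma\eta^2\sum\langle g_t,\cdot-w_t\rangle^2$ to $R$.
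> 4. If $\min_{\mathcal C}F>C_*\lambda$, stop. Otherwise call Recenter and Balance.
> 5. Let $\mathcal I=\{0\le j<H:2^j\mid i\}$ and $a^+=(a+\mu\sum_{j\in\mathcal I}a_j)/(1+\mu|\mathcal I|)$. Repeat the following *merge move*, at least once, until $a=a^+$: advance $a$ along the segment to $a^+$ as far as possible subject to $\|L^{-\top}\nabla(a_{\rm new}-a)\|\le\delta$, then call Recenter and Balance.
> 6. Set $a_j=a$ for all $j\in\mathcal I$.
>
> **Balance.** Estimate the extreme eigenvalues of $G$, together with unit vectors that nearly attain them.
> - If the top estimate is at least $3\theta$, with vector $v$, *widen*: $L\leftarrow(I-\delta vv^\top)L$.
> - Otherwise, if the bottom estimate is at most $\theta/2$, with vector $v$, *narrow*: $L\leftarrow(I+\delta vv^\top)L$.
> - Otherwise, return.
>
> After either *rescaling move*, call Recenter and repeat.
>
> **Recenter.** Update $c$ so that $\|L(c-m)\|\le\varepsilon$, where $m$ is the mean of $(R+a,L)$.

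Appendix A gives the sampling routines behind Balance and Recenter. Lemmas 3 and 4 are stated on the event that all calls to these routines succeed.

### 3.1 Efficient Computation of the Centers

Give $a$ the weight $\pi=1$ and each $a_j$ the weight $\pi_j=\mu$, except during Line 5. There we can write $a=(a_{\rm start}+\sigma\mu\sum_{j\in\mathcal I}a_j)/(1+\sigma\mu|\mathcal I|)$, with $\sigma$ increasing from $0$ to $1$. We then set $\pi=1+\sigma\mu|\mathcal I|$, and $\pi_j=(1-\sigma)\mu$ for $j\in\mathcal I$. After every move,
$$F=\pi(R+a)+\sum_j\pi_j(R+a_j).\tag{7}$$
Our potential is
$$\Psi:=\pi V(R+a,L)+\sum_j\pi_jV(R+a_j,L)+\theta\ln\det L+11\theta\sum_{\text{past epochs}}Y.$$
Line 6 does not change it. We number the moves $1,2,\dots$, and a subscript $n$ refers to the state after move $n$.

**Lemma 3 (Progress).** All plays lie in $\mathcal C$. The pair $(R+a,L)$ is always regular, and it is balanced whenever Balance returns. The potential never decreases. It increases by at least

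- $\theta\delta/4$ at a rescaling move;
- $\theta\delta^2$ at an epoch move;
- $\theta\delta^2/16$ at a merge move that is not the last one of its epoch.

Moreover, $\Psi_0\ge-O(\lambda)$ and $\Psi\le\min_{\mathcal C}F+O(\lambda)$, with constants independent of $C_*$. In particular, there are $O(\lambda/(\theta\delta^2))<2^H-1$ moves.

So there are only $\widetilde O(d)$ moves. Recenter estimates the mean of the current proximal map by comparing it with an earlier one, at a cost proportional to their squared $L^2$ distance. After $k$ moves in a straight line, this cost could be of order $k^2$. The merge moves ensure that such movement raises the potential by a comparable amount.

**Lemma 4 (Stability).** Let $D(n',n):=\|p_{f_n,L_n}-p_{f_{n'},L_{n'}}\|_2$. For all $n'<n$,
$$D(n',n)^2\le H^{O(1)}(\Psi_n-\Psi_{n'}).$$

### 3.2 Regret Guarantee

By (1) and (6), a lower bound on $F$ is an upper bound on the regret.

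**Theorem 5 (Surrogate regret of Algorithm 1).** Suppose that Assumption 1 and (5) hold, and run Algorithm 1 for at most $T$ rounds. With probability at least $1-e^{-\Lambda/2}$, all plays are feasible and, at the end,
$$\min_{\mathcal C}F\ge-C_1\lambda,$$
where the absolute constant $C_1$ does not depend on $C_*$. On this event the algorithm makes $\widetilde O(d)$ generalized projections. Its other work is $O(d^2)$ per round, plus $\widetilde O(d^3)$ in total.

## 4 The Projection Complexity of Online Optimization

### 4.1 Optimal Regret via Restarts

Algorithm 1 stops only when it is well ahead of every comparator. It can then afford to start again with half the learning rate.

**Theorem 6.** Suppose that Assumption 1 holds. In each case below there is a randomized algorithm that, against any adaptive adversary and with probability at least $1-\rho$, plays only points of $\mathcal C$ and satisfies the stated bound.

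(a) For $\alpha$-exp-concave losses, $\mathrm{Reg}_T=O\big((1+\alpha^{-1})\,d\ln\frac{2dT}{r\rho}\big)$.

(b) For convex losses, $\mathrm{Reg}_T=O(\sqrt T)$.

The algorithm makes $\widetilde O(d)$ generalized projections and $O(d^2T)+\widetilde O(d^3)$ other operations in total.

**Proof.** In case (a), take $\gamma=1/\theta$ and $\eta_0=\beta\theta/4$. In case (b), if $T<2\lambda/(\theta\delta^2)=\widetilde O(d)$, projected online gradient descent already has the stated guarantees. Otherwise take $\gamma=0$ and $\eta_0=\lambda/\sqrt T$. Run Algorithm 1 with the rates $\eta_k=2^{-k}\eta_0$, starting run $k+1$ when run $k$ stops.

In a run with rate $\eta$ we have $F\le2\lambda+3\eta T$. Set $C_*=2C_1+6$. A run can then stop only if $\eta\ge\lambda/T$. Since $\eta_0\le\lambda$, there are at most $\log_2T+2$ runs. Theorem 5 applies to all of them with probability at least $1-\rho$, which gives feasibility and the cost bounds. The cost bounds can be enforced on every execution by aborting when they are exceeded.

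Fix $u\in\mathcal C$. In case (a) we have $(1+\mu H)\gamma\eta_k\le\beta/2$. So by (1), or by convexity in case (b), run $k$ has regret at most $(2\lambda-F(u))/\eta_k$ against $u$. For a run that stops, this is at most $-2(C_1+2)\lambda/\eta_k$. For the last run it is at most $(C_1+2)\lambda/\eta_k$, which the preceding run cancels if there is one. Hence $\mathrm{Reg}_T\le(C_1+2)\lambda/\eta_0$. This is $O(d\Lambda/\beta)$ in case (a) and $O(\sqrt T)$ in case (b). ∎

### 4.2 Lower Bounds

**Theorem 7.** Let $d$ be sufficiently large, $T\ge d^2$ and $r=1/(2\sqrt d)$. Consider algorithms that access $\mathcal C$ only through generalized projections, and whose guarantees hold for all sets and adversaries satisfying Assumption 1.

(a) Suppose that, with probability at least $3/4$, all plays are feasible and the regret is below $T/\sqrt d$ on linear losses. Then the algorithm makes $\Omega(d/\ln d)$ projections in the worst case. The same holds for regret below $\sqrt{T/d}$ on $1$-exp-concave losses.

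(b) A deterministic algorithm with feasible plays and regret below $T/(2d^3)$ on linear losses makes at least $(d^2-1)/8$ projections in the worst case.

Part (a) uses a hidden random direction, as in lower bounds for estimating radii [BGK+01]. Part (b) starts from a standard convex hull argument; see, for example, [Sin26].

**Proof.** **[Case (a)]** Let $\omega=4\sqrt{(\ln d)/d}$ and $k=\lfloor1/(4\omega^2)\rfloor$. Suppose that the algorithm never makes more than $k/4$ calls. Let $\mathcal C=\mathcal B(1)$, and draw uniformly random orthonormal vectors $v_1,\dots,v_k$. In phase $j$ the loss is $-\langle v_j,\cdot\rangle$. The phase ends with the first round in which $\langle v_j,w_t\rangle>\omega$. After phase $k$ the losses are zero.

If fewer than $k$ phases end, the best comparator gains at least $T/\sqrt k\ge2\omega T$, while the learner gains at most $\omega T+k$. The regret is then at least $3T/\sqrt d$. So each phase ends with probability at least $3/4$.

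Call phase $j$ *unchecked* if it ends with no call made between its first gradient and its last play. Consider the admissible set $\mathcal C_j=\{x\in\mathcal B(1):\langle v_j,x\rangle\le\omega\}$. Given $v_1,\dots,v_{j-1}$, the answers received before that first gradient are independent of $v_j$. They therefore all lie in $\mathcal C_j$, except with probability $ke^{-d\omega^2/4}\le1/12$. A projection onto the ball that lies in $\mathcal C_j$ is also the projection onto $\mathcal C_j$. So, outside this exceptional event, an unchecked phase yields an infeasible play on $\mathcal C_j$ with the same coins and adversary.

Phase $j$ is thus unchecked with probability at most $1/4+1/12$. The expected number of calls is at least $k(3/4-1/3)>k/4$, a contradiction.

For exp-concave losses use $-\ln(1+b\langle v_j,\cdot\rangle)$ with $b=1/(2\sqrt T)$. This is within $b^2$ of $-b\langle v_j,\cdot\rangle$. If fewer than $k$ phases end, the regret is at least $3bT/\sqrt d-1/2\ge\sqrt{T/d}$, and the rest of the argument is unchanged.

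**[Case (b)]** The convex hull of $\mathcal B(r)$ and the past answers is an admissible set that would give the same answers. So the algorithm must play in this hull.

Scale space by $\sqrt d$, so that $\mathcal B(r)$ becomes $\mathcal B(1/2)$. Let $k=\lfloor d/2\rfloor$ and $n=d-k$, and take the set of pairs $(y,z)\in[-1,1]^k\times\mathbb R^n$ with $\|z\|\le1$. In stage $j\ge1$ the adversary has fixed signs $\sigma_1,\dots,\sigma_j$. An answer is *alive* if $\sigma_iy_i>1/2$ for all $i\le j$. While fewer than $n$ answers are alive, the adversary chooses a unit vector $s$ orthogonal to their $z$-parts and uses the loss
$$\frac1d\Big(\sum_{i\le j}(1-\sigma_iy_i)+\tfrac12\langle s,z\rangle\Big).$$
This loss is $1$-Lipschitz in the original scale. It is nonnegative on all answers and on $\mathcal B(1/2)$, hence at the learner's play.

Once $n$ answers are alive, the adversary starts the next stage with a sign that keeps at most half of them alive. Completing $k$ stages therefore takes at least $kn/2\ge(d^2-1)/8$ calls. With fewer calls the construction lasts all $T$ rounds.

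The vector $s$ needs to change only after a call, so it is constant for some $T/d^2$ consecutive rounds. Choose each new $s$ to have nonnegative inner product with the running sum of the earlier ones. Then $\|\sum_ts_t\|\ge T/d^2$. A comparator with $y=\sigma$ and $z$ opposite to this sum has total loss at most $-T/(2d^3)$. ∎

## 5 Discussion

Optimal regret against an adaptive adversary costs $\widetilde\Theta(d)$ generalized projections, and the horizon enters only through logarithms. Our result is about oracle complexity. The logarithmic factors are large, and we have not analyzed inexact projections. The proof also relies on projecting in the current frame, since this is what makes the sampled maps $1$-Lipschitz. We do not know whether $\widetilde O(d)$ Euclidean projections or separation calls would suffice.

# Appendices

## A Omitted Subroutines

Both routines below use fresh samples. Their guarantees therefore hold conditionally on the entire past, including the adversary's choices. The standard facts they rely on are collected in Appendix B.

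### A.1 Recentering

**Lemma 8.** Let $p,p'$ be proximal maps and $\varepsilon'\in(0,1)$. With probability at least $1-e^{-\Lambda}$, one can estimate $\mathbb E[p-p']$ to within $\varepsilon'$ using $O((\|p-p'\|_2^2+\Lambda)/\varepsilon'^2)$ evaluations.

**Proof.** The map $h=p-p'$ is $2$-Lipschitz. By Gaussian concentration, one pilot sample satisfies $\|h(\xi)\|=\|h\|_2+O(\sqrt\Lambda)$. Average $k=\Theta((\|h(\xi)\|^2+\Lambda)/\varepsilon'^2)$ further samples. The norm of the error has mean at most $\|h\|_2/\sqrt k$ and is a $(2/\sqrt k)$-Lipschitz function of these samples. A second application of concentration finishes the proof. ∎

For each state $n$ we store the map (3) at its final center, together with an estimate of the mean of that map. For $n=0$ the estimate is $0$, with error at most $\varepsilon':=\varepsilon/(8H)$.

After move $n$, let $n^-$ be $n$ with its lowest nonzero binary digit cleared. To estimate $\mathbb Ep_c$, apply Lemma 8 to $p_c$ and the stored map of $n^-$, and add the stored estimate of $n^-$. If $n<2^H$, the chain $n,n^-,\dots,0$ has at most $H+1$ terms, so the error is at most $\varepsilon/4$.

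Recenter performs the update $c\leftarrow c+L^{-1}\widehat{\mathbb Ep_c}$ a total of $H$ times. It then makes one more estimate, which it stores.

### A.2 Extreme Eigenvalues

**Lemma 9.** Let $p$ be a proximal map. With $\widetilde O(1)$ evaluations and probability at least $1-e^{-\Lambda}$, one can estimate both extreme eigenvalues of its matrix $G$ to within $\delta$, and find unit vectors whose Rayleigh quotients are within $\delta$ of them.

Balance applies this lemma to $p_c$. Since $\|p_c-p_m\|_2\le2\varepsilon$, its answers are accurate to $O(\delta)$ for the pair $(f,L)$.

**Proof.** Let $q(x)=x-p(x)$. Draw $u$ uniformly from $[0,1]$, and let $\xi,\xi'$ be standard Gaussians with correlation $u$. The random map
$$\Phi(x):=p\big(\xi+q(\xi'+x)-q(\xi')\big)-p(\xi)$$
is $1$-Lipschitz and vanishes at $0$. The Jacobian of $\mathbb E\Phi$ at $x$ is $\mathbb E[\nabla p(\xi+b)\nabla q(\xi'+x)]$, where $b=q(\xi'+x)-q(\xi')$ has norm at most $\|x\|$. At $x=0$ this equals $G$, by (8).

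Given $u$, conditioning on the second coordinate shows that the laws of $(\xi+b,\xi'+x)$ and $(\xi,\xi')$ are within total variation $O(\|x\|/\sqrt{1-u^2})$. Integrating over $u$, the Jacobian is $G+O(\|x\|)$.

Let $k=\lceil\Lambda/\delta\rceil$ and $\kappa=1/(8k)$. Let $\widehat\Phi$ be the average of $O(k^2\Lambda)$ independent copies of $\Phi$. For fixed $x,x'\in\mathcal B(2^{-k})$, Hoeffding's inequality for vectors gives, except with probability $e^{-3\Lambda}$,
$$\|\widehat\Phi(x)-\widehat\Phi(x')-G(x-x')\|\le\kappa\|x-x'\|.$$

Fix a sign, let $M=I\pm G$, and let $\sigma\in[3/4,5/4]$ be its top eigenvalue, with unit eigenvector $e$. Draw $x_0$ uniformly from the sphere of radius $4^{-k}$. Iterate $x_{i+1}=x_i\pm\widehat\Phi_i(x_i)$ for $k$ steps, with fresh averages. All iterates stay in $\mathcal B(2^{-k})$.

For the analysis, let $x_0'$ be the reflection of $x_0$ in $e^\perp$, and iterate it with the same averages. The differences $z_i=x_i-x_i'$ start parallel to $e$ and satisfy $\|z_{i+1}-Mz_i\|\le\kappa\|z_i\|$. Hence $\|z_i\|\le(\sigma+\kappa)^i\|z_0\|$, and summing the errors gives
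$$\|z_k\|\ge\big(2\sigma^k-(\sigma+\kappa)^k\big)\|z_0\|\ge\tfrac12\sigma^k\|z_0\|.$$
With probability at least $1/2$ we have $|\langle e,x_0\rangle|\ge\|x_0\|/(4d)$. The two trajectories have the same law, so $\|x_k\|\ge\sigma^k\|x_0\|/(8d)$ with probability at least $1/5$.

In that case some $v=x_i/\|x_i\|$ satisfies $\|Mv\|\ge\sigma(8d)^{-1/k}-\kappa\ge\sigma-\delta/4$. Therefore $v^\top Mv\ge\|Mv\|^2/\sigma\ge\sigma-\delta/2$. Each $\langle x_i,\widehat\Phi_i(x_i)\rangle/\|x_i\|^2$ estimates the corresponding Rayleigh quotient of $G$ to within $\kappa$. Repeat the iteration $O(\Lambda)$ times for each sign, and return the best estimate with its vector. ∎

## B Background on Proximal Maps and Gaussian Measure

Let $p$ be the proximal map of a closed convex function $\varphi$. Then $u=p(\xi)$ if and only if $\xi-u\in\partial\varphi(u)$. Both $p$ and $\mathrm{id}-p$ are $1$-Lipschitz. Almost everywhere, $\nabla p$ is symmetric with $0\preceq\nabla p\preceq I$. If $Q\succeq0$ and $\varphi(u)-\frac12u^\top Qu$ is convex, then $\nabla p\preceq(I+Q)^{-1}$.

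A real $1$-Lipschitz function of $\xi$ has variance at most $1$ and subgaussian tails [BLM13]. The laws $N(y,\sigma^2I)$ and $N(y',\sigma^2I)$ are within total variation $\|y-y'\|/(2\sigma)$. For real Lipschitz $h,h'$ we have $\mathbb E[h\xi]=\mathbb E\nabla h$ and the covariance identity [HPS98]
$$\operatorname{Cov}(h,h')=\int_0^1\mathbb E\langle\nabla h(\xi),\nabla h'(\xi^u)\rangle\,du,\tag{8}$$
where $\xi^u$ is a standard Gaussian having correlation $u$ with $\xi$. Expanding $h$ in Hermite polynomials gives
$$\|\mathbb E\nabla h\|^2\le\operatorname{Var}h\le\tfrac12\big(\mathbb E\|\nabla h\|^2+\|\mathbb E\nabla h\|^2\big).$$
Apply this to $h=\langle v,p\rangle$ and use $(\nabla p)^2\preceq\nabla p$. We obtain $J^2\preceq\Sigma\preceq(J+J^2)/2\preceq I$, and hence
$$\tfrac12(J-J^2)\preceq G\preceq J-J^2\preceq\tfrac14I,\qquad\Sigma\preceq G+J^2.\tag{9}$$
Finally, $J=\mathbb E[p\,\xi^\top]$. By Cauchy–Schwarz, the matrices $J,\Sigma,G$ of two proximal maps $p,p'$ differ by $O(\|p-p'\|_2)$ in operator norm.

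## C Proofs of Section 3

### C.1 Helper Lemmas

The next four lemmas are proved in Appendix D. Call a change of a pair $(f,L)$ with mean $m$ *small* if it is of one of two kinds:

- it replaces $L$ by $(I\pm\delta vv^\top)L$, for a unit vector $v$;
- it adds to $f$ a function whose value at $m+L^{-1}u$ is $\mathrm{const}+\langle s,u\rangle+\frac12u^\top Qu$, where $\|s\|\le3\delta$, $Q\succeq0$ and $\operatorname{tr}Q\le\delta$.

**Lemma 10 (Small changes).** A small change of a regular pair changes $p_{f,L}$ by $O(\delta)$ in $L^2$, and hence $J$ and $G$ by $O(\delta)$. If $\|L(c-m)\|\le\varepsilon$ held before the change, Recenter restores it. Every map $p_c$ that Recenter visits is within $O(\delta)$ in $L^2$ of the new $p_{f,L}$.

**Lemma 11 (Curvature).** Let $(f,L)$ be balanced, and let $\phi(s):=V(f+\langle s,L(\cdot-m)\rangle,L)$. Then $\nabla\phi(0)=0$, and $-14\theta I\preceq\nabla^2\phi\preceq-\frac\theta8I$ on $\mathcal B(3\delta)$. Also $\nabla\phi(s)=L(m_s-m)$, where $m_s$ is the mean of the tilted pair.

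**Lemma 12 (Changes of frame).** Let $(f,L)$ be any pair, not necessarily regular.

(a) For every invertible $P$,
$$V(f,PL)-V(f,L)\le\operatorname{tr}((I-P)G)+\tfrac12\operatorname{tr}((I-P)\Sigma(I-P)^\top).$$

(b) A rescaling by $I+\tau vv^\top$ with $|\tau|=\delta$ changes $V$ by at most $\delta$ in absolute value. If the pair is regular, the change is $-\tau v^\top Gv+O(\delta^2)$.

(c) If $L'$ results from $L$ by $k$ rescalings, then $\|p_{f,L'}-p_{f,L}\|_2^2=O(k)$.

Widening in one direction can increase $G$ in other directions. The last lemma limits this effect.

**Lemma 13 (Runs of widenings).** Consider $k\le2^H$ consecutive widening moves of Balance, each made from a regular pair. Then $\|G\|$ at the end exceeds $\|G\|$ at the start by at most $O(H\delta)$.

### C.2 Proof of Lemma 2

Suppose that $\mathbb Eh=0$, $\mathbb Eh^2\le1$ and $\mathbb E[h\langle v,\xi\rangle]\ge b>0$ for a unit vector $v$. Two applications of Cauchy–Schwarz give
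$$b^2\le\mathbb E|h|\cdot\mathbb E\big[|h|\langle v,\xi\rangle^2\big]\le\sqrt3\,\mathbb E|h|.\tag{10}$$

Write $p=p_{f,L}$ and $X=X_m$. If the pair is balanced, then $J\succeq G\succeq\frac\theta4I$. Applying (10) to $h=\langle v,p\rangle$ gives $\sup h\ge\frac12\mathbb E|h|\ge\theta^2/64$. So the support function of $L(\mathcal C-m)$ is at least $\theta^2/64$ in every unit direction, which is the claimed inclusion. The bound on $A$ follows from $\frac\theta4I\preceq J\preceq(I+L^{-\top}AL^{-1})^{-1}$.

Now let the pair be regular. The vector $z=L^\top(\xi-p)$ belongs to $\partial f(X)$. It is therefore within $\Gamma$ of an outer normal $\nu$ to $\mathcal C$ at $X$, and $r\|\nu\|\le\langle\nu,X\rangle$. Since $\mathbb Ez=0$, we have $\mathbb E\langle z,X\rangle=\operatorname{tr}G\le d$. It follows that $\mathbb E\|z\|\le(d+2\Gamma)/r$.

For a unit vector $u$, apply (10) with $v=Lu/\|Lu\|$, $h=\langle v,\xi-p\rangle$ and $b=3/4$. This gives $\|Lu\|/4\le\|Lu\|\,\mathbb E|h|=\mathbb E|\langle z,u\rangle|\le\mathbb E\|z\|$. ∎

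### C.3 Proof of Lemma 3

We argue by induction on the moves. We show along the way that every move is small, that $G\preceq4\theta I$, and that $\|L(c-m)\|\le\varepsilon$ after Recenter. The bound on the number of earlier moves ensures that the current index is below $2^H$.

*Initialization.* Initially $\|p_{f,L}\|\le2\varepsilon'$ pointwise. So $G\preceq J\preceq2\varepsilon'I$ and $V\ge-2\varepsilon'\sqrt d$. Also $\|L(c-m)\|\le\varepsilon'$ and $\theta\ln\det L=\theta d\ln\varepsilon'\ge-O(\lambda)$. Thus $\Psi_0\ge-O(\lambda)$.

*Regularity.* By (9), a regular pair with $G\preceq4\theta I$ has $J\preceq9\theta I$. So the next pair is regular by Lemma 10. Any move other than a widening is made when the top estimate is below $3\theta$, and therefore leads to $\|G\|\le3\theta+O(\delta)$. By Lemma 13, the widenings that follow keep $\|G\|\le4\theta$. When Balance returns, we also have $G\succeq(\theta/2-O(\delta))I$, so the pair is balanced.

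*Rescaling moves.* We have $1\le\pi\le1+\theta/10$ and $\sum_j\pi_j\le\theta/10$. By Lemma 12(b), the potential increases by at least
$$\tau(\theta-\pi v^\top Gv)-\theta\delta/10-O(\delta^2).$$
A narrowing has $\tau=\delta$ and $v^\top Gv\le\theta/2+O(\delta)$. A widening has $\tau=-\delta$ and $v^\top Gv\ge3\theta-O(\delta)$. In both cases the increase is at least $\theta\delta/4$.

*Epochs.* Every play satisfies $\|L(w_t-m)\|\le\varepsilon+18\theta\delta\le\theta^2/64$, so it is feasible by Lemma 2. Let $A$ be the Hessian of $R$ at the start of the epoch. Lemma 2 and (5) give
$$\|h_t\|^2\le\frac{4\eta^2}\theta g_t^\top A^{-1}g_t\le\frac{2\eta^2}{\theta\lambda}\le\delta^2.\tag{11}$$
Hence $\|S\|\le2\delta$ and $Y\le2\delta^2$. The epoch move has $Q=2\gamma\sum h_th_t^\top$ and $\|s-S\|\le2\gamma Y\le\delta$, so it is small.

The sum of the inner products $\langle h_t,S\rangle$, each taken just before $S$ is updated, equals $(\|S\|^2-Y)/2$ for the final $S$ and $Y$. The affine function added to $a$ is therefore
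$$x\mapsto\langle S,L(x-c)\rangle+9\theta(\|S\|^2-Y).$$
The function added to $R$ is nonnegative, so it cannot decrease any of the values $V$. By Lemma 11, $V(R+a,L)$ increases by at least
$$9\theta(\|S\|^2-Y)-\varepsilon\|S\|-7\theta\|S\|^2\ \ge\ 2\theta(\|S\|^2+Y)-11\theta Y-2\delta^3.\tag{12}$$
At the end of an epoch $\|S\|^2+Y>\delta^2$, so $\Psi$ increases by at least $\theta\delta^2$.

*Merge moves.* These are small by construction. Write $f_j=R+a_j$. Suppose that weights $\Delta_j\ge0$ pass from the $f_j$ to an objective $f$ of weight $\pi$, producing
$$f'=\frac{\pi f+\sum_j\Delta_jf_j}{\pi+\sum_j\Delta_j}.$$
Let $X'$ minimize $\mathcal J_{f',L}$. Since $\mathcal J$ is affine in the objective, the potential changes by exactly
$$\pi\big[\mathcal J_{f,L}(X')-V(f,L)\big]+\sum_j\Delta_j\big[\mathcal J_{f_j,L}(X')-V(f_j,L)\big].\tag{13}$$
Every bracket is nonnegative. For a single move, with $s=L^{-\top}\nabla(a_{\rm new}-a)$, Lemma 11 shows that the first bracket is
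$$\phi(s)-\langle s,\nabla\phi(s)\rangle-\phi(0)\ge\theta\|s\|^2/16.$$
Except in the last move of the merge, $\|s\|=\delta$.

*Upper bound.* If $\gamma=0$, then (11) gives $\theta\sum Y\le2\eta^2T/\lambda\le2\lambda$. If $\gamma=1/\theta$, then by (11) the Hessian $A'$ after an epoch satisfies $\operatorname{tr}(A^{-1}(A'-A))\ge Y/2$. So $\ln\det A$ increases by at least $\ln(1+Y/2)\ge Y/4$. Since $2\lambda I\preceq A\preceq2\lambda(1+T)I$, we get $\theta\sum Y\le4\theta d\ln(1+T)=O(\lambda)$.

The functions $a$ and $a_j$ have slope at most $\eta T$, because merges only average them. Thus $\ln\Gamma=O(\Lambda)$ in Lemma 2, and $\theta\ln\det L\le O(\lambda)$. Together with (4) and (7), these bounds give $\Psi\le\min_{\mathcal C}F+O(\lambda)$.

Until the algorithm stops, $\min_{\mathcal C}F\le C_*\lambda$, so $\Psi$ ranges over an interval of length $O(\lambda)$. There is at most one last merge move per epoch, and every other move gains at least $\theta\delta^2/16$. The number of moves is therefore $O(\lambda/(\theta\delta^2))=O(d\Lambda H^8)$, which is less than $2^H-1$. ∎

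### C.4 Proof of Lemma 4

Write $\Delta=\Psi_n-\Psi_{n'}$. By Lemma 3, the number $k$ of rescalings between the two states is at most $4\Delta/(\theta\delta)$. Let *cycle* $i$ consist of the states from the $i$th epoch move up to, but excluding, the next one. Cycle $0$ is the initial balancing. Let $e_i$ be the last state of cycle $i$, with the weights it has before Line 6. We first treat three special cases.

*(i) Both states lie in one cycle.* Replace $L_{n'}$ by $L_n$ in $\Psi_{n'}$. By Lemma 12(b), this changes its value by $O(k)$. The remaining difference from $\Psi_n$ is a transfer of weights in the frame $L_n$. So (13) and (4) give
$$\|p_{f_n,L_n}-p_{f_{n'},L_n}\|_2^2+\sum_j\Delta_j\|p_{f_n,L_n}-p_{R+a_j,L_n}\|_2^2=O(\Delta+k).\tag{14}$$
By Lemma 12(c), $D(n',n)^2=O(\Delta+k)$.

*(ii) The states are separated by a single epoch move.* Then $D(n',n)=O(\delta)$ by Lemma 10, while $\Delta\ge\theta\delta^2$.

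*(iii) $n'=e_{i-2^j}$ and $n=e_i$, where $2^j\mid i$.* Between these states $a_j$ is fixed, and $f_{n'}=R_{n'}+a_j$. Cycle $i$ transfers its entire weight $\mu$. Applying (14) to that cycle gives
$$\|p_{f_n,L_n}-p_{R_n+a_j,L_n}\|_2^2=O((\Delta+k)/\mu).$$
Since $R_n\ge R_{n'}$, inequality (4) gives
$$\tfrac12\|p_{R_n+a_j,L_n}-p_{f_{n'},L_n}\|_2^2\le V(R_n+a_j,L_n)-V(f_{n'},L_n)\le\Delta/\mu+2k\delta.$$
To see the last step, note that the increases of $V(R+a_j,L)$ at epoch moves enter $\Psi$ with weight $\mu$, on top of the gain from (12). They therefore total at most $\Delta/\mu$. The changes of frame contribute at most $2k\delta$, by Lemma 12(b). Finally, Lemma 12(c) bounds $\|p_{f_{n'},L_n}-p_{f_{n'},L_{n'}}\|_2^2$ by $O(k)$.

In all three cases $D(n',n)^2\le H^{O(1)}\Delta$. There are fewer than $2^H$ epochs, so any interval of states splits into at most $2H$ dyadic pieces of type (iii) and at most three pieces of types (i) and (ii). The triangle and Cauchy–Schwarz inequalities complete the proof. ∎

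### C.5 Proof of Theorem 5

Before any failure there are $O(H2^H)$ calls to the routines of Appendix A. All of them succeed with probability at least $1-O(H2^H)e^{-\Lambda}\ge1-e^{-\Lambda/2}$. Lemma 3 then gives feasibility.

If the rounds run out during an epoch, apply Line 3 to that epoch for the purpose of the analysis. By (12), this lowers $\Psi$ by at most $2\delta^3$, and the proof of the upper bound on $\Psi$ is unchanged. Hence
$$\min_{\mathcal C}F\ge\Psi_0-2\delta^3-O(\lambda)\ge-C_1\lambda.$$

By Lemmas 8, 9 and 10, move $n$ costs $\widetilde O(1+D(n^-,n)^2)$ projections, including the stopping test. Intervals $(n^-,n]$ of equal length are disjoint, and there are at most $H$ lengths. By Lemma 4, summing over the moves that are followed by Recenter,
$$\sum_nD(n^-,n)^2\le H^{O(1)}\sum_n(\Psi_n-\Psi_{n^-})\le H^{O(1)}\lambda=\widetilde O(d).$$
There are $\widetilde O(d)$ moves, so there are $\widetilde O(d)$ projections.

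The matrices $L$, $L^{-1}$, $L^\top L$ and $\nabla^2R$ are maintained by rank-one updates. Each round, move and oracle call therefore takes $O(d^2)$ further operations. ∎

## D Proofs of Helper Lemmas

### D.1 Proof of Lemma 10

Let $p=p_{f,L}$. Let $p'$ be the map (3) for the new pair $(f',L')$ at the old center $m$. We first show that $\|p'-p\|_2=O(\delta)$.

For a change of objective, the optimality condition gives $p'(\xi)=p(\xi-s-Qp'(\xi))$. So, pointwise,
$$\|p'-p\|\le\|s\|+\|Qp\|+\delta\|p'-p\|.$$
Since $\Sigma\preceq I$, we have $\|Qp\|_2^2\le\operatorname{tr}Q^2\le\delta^2$, which gives the claim.

For a rescaling by $P=I\pm\delta vv^\top$, the map $u=P^{-1}p'$ satisfies $u=p(\xi+(P-I)\xi-(P^2-I)u)$. So
$$\|u-p\|\le\delta|\langle v,\xi\rangle|+3\delta|\langle v,u\rangle|.$$
Since $\|\langle v,p\rangle\|_2\le1$, both $\|u-p\|_2$ and $\|p'-u\|_2$ are $O(\delta)$.

Now let $M(y):=\mathbb Ep'(y+\xi)$. At the center $c=m+L'^{-1}y$, the map (3) is $p'(y+\cdot)-y$. The new mean thus corresponds to a fixed point of $M$, and Recenter performs $y\leftarrow M(y)$ with error at most $\varepsilon/4$.

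We have $M(0)=O(\delta)$. By the total variation bound, $\nabla M(y)=J+O(\delta+\|y\|)$. So $M$ is a $\frac12$-contraction of a ball of constant radius, with a fixed point $y_*=O(\delta)$. Recenter starts at $y=O(\delta)$ and stays at that scale. It ends within $2^{-H}O(\delta)+\varepsilon/2\le\varepsilon$ of $y_*$. The remaining claims follow because $p'(y+\cdot)-y$ is within $2\|y\|$ of $p'$. ∎

### D.2 Proof of Lemma 11

The function $\phi$ is a minimum of affine functions, and $y(s):=L(m_s-m)$ is a supergradient at $s$. Let $M(y):=\mathbb Ep_{f,L}(y+\xi)$, which is smooth. As in Appendix D.1, $y(s)=O(\delta)$ solves $y=M(y-s)$. By the implicit function theorem,
$$\nabla^2\phi(s)=\nabla y(s)=-(I-K)^{-1}K,\qquad\text{where }K=\nabla M(y(s)-s)=J+O(\delta).$$
The matrix $K$ is symmetric with eigenvalues in $[\theta/8,13\theta]$. The stated bounds follow. ∎

### D.3 Proof of Lemma 12

(a) Evaluate $\mathcal J_{f,PL}$ at the minimizer of $\mathcal J_{f,L}$, and use $\mathbb E[p(\xi-p)^\top]=G$ for $p=p_{f,L}$.

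(b) For $|\tau|\le\delta$, apply (a) to $P=I+\tau vv^\top$ at the old pair and to $P^{-1}$ at the new pair. If $G'$ is the new matrix, then
$$-\tau v^\top G'v-O(\tau^2)\le V(f,PL)-V(f,L)\le-\tau v^\top Gv+O(\tau^2).$$
The claims follow from (9) and Lemma 10. Taking many small steps, we also see that scaling one direction by any factor $\sigma>0$ changes $V$ by at most $|\ln\sigma|$.

(c) Write $L'=PL$. Let $E$ be the span of the $k$ rescaling directions. The matrix $P$ preserves $E$ and is the identity on $E^\perp$. Take a singular value decomposition $P=UDW^\top$ whose factors have the same property. Split $D=D_-D_+$, where $D_+$ keeps the singular values above $1$ and $D_-$ keeps the others. Put $L''=D_+W^\top L$.

For each $j$, the product of the $j$ largest singular values is submultiplicative. Hence $\ln\det D_+\le k\delta$. The value $V$ is unchanged when the frame is multiplied on the left by an orthogonal matrix. So, by (b), $V(f,L'')$ is within $2k\delta$ of both $V(f,L)$ and $V(f,L')$.

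Each of $L$ and $L'$ has the form $KL''$, where $K$ is a contraction that preserves $E$ and is the identity on $E^\perp$. Let $X''$ be the minimizer for $(f,L'')$, and let $p''=p_{f,L''}$. The components of $p''$ and $\xi$ in $E$ have $L^2$ norm at most $\sqrt k$. Therefore
$$\|Kp''-p''\|_2\le2\sqrt k,\qquad\mathcal J_{f,KL''}(X'')\le V(f,L'')+2k.$$
By (4), $\|Kp''-p_{f,KL''}\|_2^2=O(k)$. So both $p_{f,L}$ and $p_{f,L'}$ are within $O(\sqrt k)$ of $p''$. ∎

### D.4 Proof of Lemma 13

Number the states of the run $0,\dots,k$. Let $V_i$ be the value of $V$ at state $i$, and let $b_i=\|G_i\|$. Each move uses a direction with $v^\top G_iv\ge b_i-O(\delta)$. By Lemma 12(b), for every $i<k$,
$$V_k-V_i\ge\delta\sum_{l=i}^{k-1}\big(b_l-O(\delta)\big).\tag{15}$$

We next bound the same difference using state $i$ alone. Write $L_k=PL_i$, where $P$ is a product of $k-i$ matrices of the form $I-\delta vv^\top$. Since $P$ is a contraction, the symmetric part of $I-P$ is positive semidefinite. By (9) and regularity, $\Sigma_i\preceq(b_i+O(\delta))I$. So Lemma 12(a) gives
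$$V_k-V_i\le\big(b_i+O(\delta)\big)\chi(P),\qquad\chi(P):=\operatorname{tr}(I-P)+\tfrac12\|I-P\|_F^2.$$
For any contraction $P$ and unit vector $v$,
$$\chi\big((I-\delta vv^\top)P\big)-\chi(P)=\delta\big(1-\|P^\top v-v\|^2\big)+\tfrac{\delta^2}2\|P^\top v\|^2\le\delta+\tfrac{\delta^2}2.$$
Thus $\chi(P)\le(k-i)(\delta+\delta^2/2)$.

Let $\bar b_i$ be the average of $b_i,\dots,b_{k-1}$. Comparing with (15) gives $\bar b_i\le b_i+O(\delta)$. For $i<k-1$, it follows that
$$\bar b_{i+1}=\bar b_i+\frac{\bar b_i-b_i}{k-i-1}\le\bar b_i+\frac{O(\delta)}{k-i-1}.$$
Summing the harmonic series, $b_{k-1}=\bar b_{k-1}\le b_0+O(\delta(1+\ln k))$. Lemma 10 gives $b_k\le b_{k-1}+O(\delta)$, and $\ln k\le H$. ∎
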